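# A Short Proof of the Complexity Bound for Inexact Infeasible Quantum Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Interior Point Methods compute their Newton directions with a quantum linear solver, whose cost grows with the condition number and the required accuracy. The main theorem of Mohammadisiahroudi, Fakhimi, and Terlaky bounds the time in which an inexact infeasible method with iterative refinement solves a linear optimization problem exactly. We give a short proof of this bound, under the same assumptions, for a simplified version of the method. The proof needs no line search, no residual correction, and no refining optimization problems. It gives the stronger bound $\tilde{\mathcal O}_n(mn^{2.5}L)$, which contains no condition number and no norm of the data. An example shows that some change to the original pseudocode is necessary.

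**Keywords.** Quantum Interior Point Method · Linear Optimization · Iterative Refinement · Basis Exchange

## 1 Introduction

A Linear Optimization (LO) problem asks for the minimum of a linear function over a polyhedron. Interior Point Methods (IPMs), which go back to Karmarkar [2], solve such problems in polynomial time. Kojima, Megiddo, and Mizuno [3] analyzed an IPM that needs no feasible starting point. Mizuno [4] and Roos [5] gave such infeasible IPMs with $\mathcal O(nL)$ iterations, for $n$ variables and input length $L$.

Kerenidis and Prakash [6] proposed computing the Newton directions with a Quantum Linear System Algorithm (QLSA) followed by a Quantum Tomography Algorithm (QTA). Since these directions are inexact, Mohammadisiahroudi, Fakhimi, and Terlaky [1] designed an Inexact Infeasible Quantum IPM (II-QIPM). They ran it at precision $10^{-2}$ inside the Iterative Refinement (IR) scheme of Gleixner et al. [7]. Their main result [1, Theorem 5.3] states that the resulting IR-II-QIPM finds an exact optimal solution in time

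$$
\tilde{\mathcal O}_{n,\|\hat A\|,\|\hat b\|}\Big(n^2L\big[mn+m\sqrt n\,\kappa_{\hat A}(\|\hat A\|+\|\hat b\|)\big]\Big). \tag{1}
$$

Here $m$ is the number of constraints, $(\hat A,\hat b)=A_{\hat B}^{-1}(A,b)$ for an arbitrary basis $\hat B$, and $\kappa_{\hat A}$ is the condition number of $\hat A$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in its subscripts. Their argument moves the solver's residual into the complementarity equations, bounds the step length in a wide neighborhood, estimates the condition numbers of the Newton systems, and bounds the solutions of the refining problems.

Later quantum IPMs [8, 9, 10] start from a feasible point and improve the dependence on $n$. They keep the refining problems and a dependence on a condition number. Graven and Nannicini [11] showed that the solutions of refining problems can grow exponentially. The algorithm closest to ours is that of Sampourmahani et al. [12], which adds maximum-volume basis exchanges to the II-QIPM. Its analysis builds on [1], and its complexity bound is conditional and excludes the cost of the exchanges.

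We prove (1) in the stronger form $\tilde{\mathcal O}_n(mn^{2.5}L)$. The assumptions, the model of computation, the infeasible start, and the exact output are those of [1], and refinement again uses precision $10^{-2}$. We change the method in three ways.

1. The products $x_is_i$ are kept equal by definition. Convergence then reduces to a one-line comparison inequality.
2. The basis follows the iterate. The Newton matrix is then the identity plus a skew-symmetric matrix with entries in $[-2,2]$. The same basis performs the final rounding.
3. Refinement is applied to linear systems, so the IPM runs only once.

Our theorem concerns this version of the method. Section 6 shows that the unmodified pseudocode does not satisfy (1) under the cost accounting of [1].

Most of the ingredients are known. The step is the primal Newton step of Roos and Vial [13], in the symmetric form of Permenter [14], with a shift of the bounds as in Freund [15]. Inequality (8) below is the usual estimate for infeasible IPMs [16, Chapter 6]. Our Newton system is a scaled form of the orthogonal subspaces system of [8]. Volume-increasing exchanges appear in Knuth [17] and were used in IPMs by Schork and Gondzio [18], and the rounding is a variant of Ye's [19]. Refinement of quantum linear solvers is analyzed by Harkness et al. [20], and Dalzell [21] also appends an auxiliary equation to a quantum linear system. Our contribution is the combination, together with a count of the exchanges over the whole run. The only imported results are the QLSA, the QTA, and basic LO duality theory.

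Sections 2 and 3 state these results. Section 4 presents the II-QIPM and proves its convergence. Section 5 adds refinement and proves the main theorem. Section 6 gives the example, and Section 7 concludes.

## 2 Quantum Linear Algebra

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the binary logarithm. As in [1], Quantum Random Access Memory (QRAM) is available, and time counts arithmetic operations, quantum gates, and QRAM accesses.

Let $M\in\mathbb R^{n\times n}$ have $w$ nonzero entries, and let $\sigma\ne0$. Suppose that, for a known $\alpha$,

$$
\|M^{-1}\|\le1\quad\text{and}\quad\|M\|_F\le\alpha. \tag{2}
$$

We use two published results.

(i) **QLSA** [22]. After $M$ and $\sigma$ are stored in QRAM in time $\tilde{\mathcal O}_{n,\alpha,1/\epsilon}(w)$, the state proportional to $z=M^{-1}\sigma$ can be prepared with error $\epsilon$ in time $\tilde{\mathcal O}_{n,\alpha,1/\epsilon}(\alpha)$.

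(ii) **QTA** [23, 24]. With probability at least $1-\rho$, a pure state in $\mathbb C^n$ can be learned up to a global phase and Euclidean error $\epsilon$, using $\tilde{\mathcal O}_{n,1/\epsilon,1/\rho}(n/\epsilon^2)$ copies and time.

The error in (i) can be made negligible for all copies at polylogarithmic cost. Hence one *call* of QLSA+QTA takes time $\tilde{\mathcal O}_{n,\alpha,1/\rho}(w+n\alpha)$. With probability at least $1-\rho$, it returns a vector within $10^{-2}$ of $z/\|z\|$, up to a global phase.

## 3 The Linear Optimization Problem

Let $A\in\mathbb Z^{m\times n}$ have rank $m$, and let $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. The primal and dual problems are

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

The input length is $L=mn+m+n+\sum_a\lceil\log(|a|+1)\rceil$, where $a$ runs over the entries of $A$, $b$, and $c$. We make the same assumption as [1].

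**Assumption 1.** Some feasible solution has $x>0$ and $s>0$. No such solution is given.

Let $e$ be the all-one vector, $X=\operatorname{diag}(x)$, and $S=\operatorname{diag}(s)$. Products and quotients of vectors are componentwise. Define the parallel affine spaces

$$
\mathcal L_0=\{(x,s): Ax=b,\ c-s\in\operatorname{range}(A^T)\},\qquad \mathcal L_t=\mathcal L_0+t(e,e).
$$

The null space and the row space of $A$ are orthogonal, so

$$
(x-x')^T(s-s')=0\qquad\text{for all }(x,s),(x',s')\in\mathcal L_t. \tag{3}
$$

For a basis $B$ with complement $N$, put $H=A_B^{-1}A_N$, $g=A_B^{-1}b$, and $d=c_N-H^Tc_B$. Then $\mathcal L_0$ is described by the *tableau*

$$
x_B=g-Hx_N,\qquad s_N=d+H^Ts_B. \tag{4}
$$

We call the coordinates $x_N,s_B$ *independent* and the coordinates $x_B,s_N$ *dependent*. Exchanging one basis index updates the tableau in $\mathcal O(mn)$ operations.

Every minor of $\left(\begin{smallmatrix}A&b\\c^T&0\end{smallmatrix}\right)$ is an integer of absolute value at most $\prod_a(|a|+1)\le2^L$. By Cramer's rule, the nonzero entries of $H$, $g$, and $d$ have absolute values in $[2^{-L},2^L]$. In particular, this holds for the nonzero coordinates of basic solutions.

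Under Assumption 1, the primal and dual optimal sets are nonempty polytopes, and by the Goldman–Tucker theorem some optimal pair has $x+s>0$ [16, Chapter 2]. So for each $i$, some pair of optimal basic solutions has $x_i+s_i>0$. The average of these $n$ pairs is an optimal pair $(x^*,s^*)$ with

$$
x_i^*s_i^*=0,\qquad \frac4\omega\le x_i^*+s_i^*\le\frac{\omega}{4n}\quad\text{for all }i,\qquad\text{where }\omega=4n2^L. \tag{5}
$$

This pair is used only in the analysis.

## 4 An Inexact Infeasible Quantum IPM

An iterate consists of a vector $x>0$ and a number $t\in(0,\omega]$. We always define $s$ by

$$
xs=\omega t\,e.
$$

The *Newton direction* is the vector $z$ for which

$$
(\bar x,\bar s):=\big(x(e+z),\ s(e-z)\big)\in\mathcal L_t. \tag{6}
$$

To compute it, substitute $(\bar x-te,\bar s-te)$ into (4) and divide the equations by $x_B$ and $s_N$. With $F=X_B^{-1}HX_N$, we have $S_N^{-1}H^TS_B=F^T$, so (6) becomes $Mz=\sigma$, where

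$$
M=\begin{pmatrix}I&F\\-F^T&I\end{pmatrix},\qquad
\sigma=\begin{pmatrix}X_B^{-1}\big[g-(x-te)_B-H(x-te)_N\big]\\ S_N^{-1}\big[(s-te)_N-H^T(s-te)_B-d\big]\end{pmatrix}. \tag{7}
$$

Forming this system takes $\mathcal O(mn)$ operations. Since $v^TMv=\|v\|^2$ for all $v\in\mathbb R^n$, we have $\|M^{-1}\|\le1$. Thus $z$ exists and is unique, and by (6) it does not depend on $B$. If all $|F_{ij}|\le2$, then $\|M\|_F^2\le n+8mn$, so (2) holds with $\alpha=3\sqrt{mn}$.

---

**Algorithm 1** (IR-II-QIPM)

1. Set $x\gets\omega e$, $t\gets\omega$, and $\delta\gets1/(100n)$. Compute the tableau of any basis $B$.
2. While $|F_{ij}|>2$ for some $i\in B$ and $j\in N$, replace $i$ by $j$ in $B$ and update the tableau.
3. If $t\le\omega^{-7}$, round as in Lemma 4.4 and stop.
4. Find $\tilde z$ with $\|\tilde z-z\|\le10^{-2}$ by applying the quantum solver of Lemma 5.1 to (7).
5. Set $x\gets x(e+\tilde z)$ and $t\gets(1-\delta)t$, and go to Step 2.

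---

Step 5 is executed $K\le\lceil800\,n\ln\omega\rceil=\mathcal O(nL)$ times.

### 4.1 Convergence of the II-QIPM

The first lemma shows that any point of $\mathcal L_t$ gives a bound on the Newton direction.

**Lemma 4.1.** *If $\big(x(e+p),s(e+q)\big)\in\mathcal L_t$, then $\|z\|^2\le\|p\|^2+\|q\|^2$.*

*Proof.* By (3) and (6), $(z-p)^T(z+q)=0$. Expanding gives $\|p\|^2+\|q\|^2-\|z\|^2=\|z-p+q\|^2\ge0$. ∎

**Lemma 4.2.** *Every iterate of Algorithm 1 satisfies $x>0$, $\|z\|\le1/4$, and*

$$
x^T(s^*+te)+s^T(x^*+te)\le4n\omega t. \tag{8}
$$

*Proof.* The first two properties imply the third. Indeed, apply (3) to $(\bar x,\bar s)$ and $(x^*+te,s^*+te)$. Using $\bar x^T\bar s=\omega t(n-\|z\|^2)$, (5), and $t\le\omega$, we get

$$
\bar x^T(s^*+te)+\bar s^T(x^*+te)=\bar x^T\bar s+t\,e^T(x^*+s^*)+nt^2\le3n\omega t.
$$

Since $(\bar x,\bar s)\ge\frac34(x,s)$, inequality (8) follows.

We prove the first two properties by induction. Initially $x=s=\omega e$ and $t=\omega$. Lemma 4.1 applies with $(p,q)=(x^*,s^*)/\omega$, and (5) gives $\|z\|\le1/4$.

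Suppose that they hold at the current iterate. Then $\|\tilde z\|\le0.26$, so the next iterate

$$
x^+=x(e+\tilde z),\qquad s^+=(1-\delta)\,s/(e+\tilde z)
$$

is positive. The point $(\bar x-\delta te,\bar s-\delta te)$ lies in $\mathcal L_{(1-\delta)t}$. Since $te=xs/\omega$, it equals $\big(x^+(e+p),s^+(e+q)\big)$ with

$$
p=\frac{z-\tilde z-\delta s/\omega}{e+\tilde z},\qquad
q=\frac{(\tilde z-z)-z\tilde z+\delta e-(e+\tilde z)\,\delta x/\omega}{1-\delta}.
$$

By (8), $e^T(x+s)\le4n\omega$, so $\delta x/\omega$ and $\delta s/\omega$ have norm at most $0.04$. Therefore

$$
\|p\|\le\frac{0.01+0.04}{0.74}<0.07,\qquad
\|q\|\le\frac{0.01+0.25\cdot0.26+0.01+1.26\cdot0.04}{0.99}<0.14.
$$

By Lemma 4.1, the next Newton direction has norm less than $1/4$. ∎

### 4.2 Basis exchanges and rounding

The iterate moves slowly, so the basis changes rarely.

**Lemma 4.3.** *Step 2 makes at most $L+2\sqrt m\,K$ exchanges over the whole run.*

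*Proof.* For a basis $B'$, let $V(B')=\log|\det(A_{B'}X_{B'})|$, and put

$$
\Phi=\max_{B'}V(B')-V(B)\ge0.
$$

Initially $\Phi\le L$, because $x=\omega e$ and $1\le|\det A_{B'}|\le2^L$. By Cramer's rule, an exchange lowers $\Phi$ by $\log|F_{ij}|>1$. Step 5 changes each $V(B')$ by at most

$$
\sum_{i\in B'}|\log(1+\tilde z_i)|\le2\sum_{i\in B'}|\tilde z_i|\le2\sqrt m\,\|\tilde z\|\le\sqrt m,
$$

so it raises $\Phi$ by at most $2\sqrt m$. ∎

The final basis also yields an exact solution.

**Lemma 4.4.** *Suppose that $t\le\omega^{-7}$ in Step 3. In each pair $x_i,s_i$, call the greater coordinate large and the other small. The following procedure returns an optimal solution in $\mathcal O(m^2n)$ operations.*

1. *Solve (7) exactly, and form $u=(\bar x-te,\bar s-te)\in\mathcal L_0$.*
2. *Set the small independent coordinates of $u$ to zero, and recompute the dependent coordinates from (4).*

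*Proof.* If $s_i^*>0$, then (5) and (8) give $x_i\le n\omega^2t\le\omega^{-4}/4$, and hence $s_i\ge1/(n\omega)\ge4\omega^{-2}$. The case $x_i^*>0$ is symmetric. So the small coordinates are exactly those that vanish in $(x^*,s^*)$. The rounded point lies in $\mathcal L_0$, so it is optimal if its large coordinates are positive and its small coordinates are zero.

Since $\|z\|\le1/4$, the large coordinates of $u$ are at least $2\omega^{-2}$, and the small ones have absolute value at most $\omega^{-4}$. Rounding moves each coordinate by at most $n2^L\omega^{-4}<\omega^{-3}$. Thus the large coordinates stay positive.

Let $i\in B$ and $j\in N$, with $x_i$ small and $x_j$ large. Equivalently, $s_j$ is small and $s_i$ is large. Step 2 of Algorithm 1 ensures that

$$
|H_{ij}|\le2x_i/x_j\le\omega^{-2}<2^{-L},
$$

so $H_{ij}=0$. Hence in (4), a small dependent coordinate depends only on small independent coordinates. These vanish both at the rounded point and at $(x^*,s^*)$. So a small dependent coordinate has the same value at the two points, namely zero.

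For the cost, eliminating $z_N$ from (7) leaves the $m\times m$ system $(I+FF^T)z_B=\sigma_B-F\sigma_N$. After rounding, $y$ is recovered from $A_B^Ty=c_B-s_B$. ∎

## 5 Iterative Refinement Method

It remains to implement Step 4. A call of QLSA+QTA loses the norm and the phase of the solution, and it may fail. An auxiliary equation restores the norm and the phase. Refinement then makes the result accurate enough to be checked classically.

**Lemma 5.1.** *Let $M$ satisfy (2) and have $w$ nonzero entries, and let $z=M^{-1}\sigma$ satisfy $\|z\|\le1$. Using calls of precision $10^{-2}$, one can find a vector $\tilde z$ that always satisfies $\|\tilde z-z\|\le10^{-2}$, in expected time $\tilde{\mathcal O}_{n,\alpha}(w+n\alpha)$.*

*Proof.* Let $J=\lceil\log(100\alpha)\rceil$ and start from $\tilde z=0$. For $j=0,\dots,J-1$, make one call, with $\rho=1/(2J)$, on the system

$$
h_0=1,\qquad Mh=2^j(\sigma-M\tilde z).
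$$

Its matrix satisfies (2) with $\alpha+1$ in place of $\alpha$. If the output $(v_0,v)$ has $v_0\ne0$, add $2^{-j}\operatorname{Re}(v/v_0)$ to $\tilde z$.

Suppose that $\|z-\tilde z\|\le2^{-j}$ before the call and that the call succeeds. Then $h=2^j(z-\tilde z)$ has norm at most $1$, and

$$
(v_0,v)=\lambda(1,h)+(\xi_0,\xi),\qquad|\lambda|\ge0.7,\qquad\|(\xi_0,\xi)\|\le0.01.
$$

Hence $\|v/v_0-h\|=\|\xi-\xi_0h\|/|v_0|\le0.02/0.69<1/2$, and the new error is at most $2^{-j-1}$.

With probability at least $1/2$, all $J$ calls succeed, and then $\|\sigma-M\tilde z\|\le\alpha2^{-J}\le10^{-2}$. Compute this residual classically, and start again if its norm exceeds $10^{-2}$. The expected number of attempts is at most two. Since $\|M^{-1}\|\le1$, every accepted vector satisfies $\|\tilde z-z\|\le10^{-2}$. ∎

We can now prove the main theorem.

**Theorem 5.1.** *Under Assumption 1, Algorithm 1 returns an exact primal-dual optimal solution, and all its calls of QLSA+QTA have precision $10^{-2}$. Its expected total time is*

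$$
\tilde{\mathcal O}_n\Big(n^2L\big[m^{1.5}+\sqrt{mn}\big]\Big).
$$

*In particular, the time is $\tilde{\mathcal O}_n(mn^{2.5}L)$, and it is within the bound (1) for every choice of $\hat B$.*

*Proof.* After Step 2, the matrix in (7) satisfies (2) with $\alpha=3\sqrt{mn}$ and has $\mathcal O(mn)$ nonzero entries. By Lemma 4.2, $\|z\|\le1/4$ whenever Step 4 is reached. So Lemma 5.1 applies, and Steps 4 and 5 take expected time $\tilde{\mathcal O}_n(n\sqrt{mn})$ in each of the $K=\mathcal O(nL)$ iterations.

By Lemma 4.3, there are $\mathcal O(\sqrt m\,nL)$ exchanges, each of cost $\mathcal O(mn)$. The first tableau and the rounding cost $\mathcal O(m^2n)$, and the output is optimal by Lemma 4.4. Adding these costs gives the displayed bound. The last statement holds because $m^{1.5}$ and $\sqrt{mn}$ are at most $m\sqrt n\le mn$. ∎

**Remark 5.1.** By Markov's inequality, stopping after three times the expected-time bound gives the same bound in the worst case, with success probability at least $2/3$. A returned solution is always optimal.

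## 6 An Example for the Original Method

This section is not used in the proof. It explains why the pseudocode of [1] has to be changed.

That pseudocode begins by running an II-QIPM on the original data, with a fixed basis $\hat B$ and constants $0<\gamma_1<1$ and $0<\eta<\beta_1<1$. With $\mu=x^Ts/n$, the run has the following properties [1, Algorithm 1 and Lemmas 4.1–4.3].

- It starts from $(\omega_0e,0,\omega_0e)$, where $\omega_0$ bounds the coordinates of all optimal pairs $(x,s)$. It maintains $x_is_i\ge\gamma_1\mu$.
- A step of length $\tau\in[0,1]$ multiplies the primal and dual residuals by $1-\tau$. Its direction satisfies $s_i\Delta x_i+x_i\Delta s_i\ge(\beta_1-\eta)\mu-x_is_i$.
- It returns a point once $\mu$ and the norm of the residuals are at most $10^{-2}$.
- Each use of the QLSA is charged a cost linear in the condition number $\kappa_E$ of $E=D_{\hat B}^{-1}\hat AD$, where $D=(XS^{-1})^{1/2}$.

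Consider the data

$$
A=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad b=(1,1)^T,\qquad c=(C,C,0)^T,\qquad\hat B=\{1,2\},
$$

where $C$ is a large integer. Assumption 1 holds, and the bound (1) is $\mathcal O(L)=\mathcal O(\log C)$.

**Proposition 6.1.** *If this run returns a point, then its last Newton system has $\kappa_E=\Omega(C)$.*

*Proof.* The dual equations amount to $s_1+s_2-s_3=2C$, and $s=(2C,0,0)^T$ is optimal, so $\omega_0\ge2C$. The residuals are nonnegative multiples of the initial ones. Hence every iterate has $x_1=x_2$, $x_1+x_3\ge1$, and $s_1+s_2\ge2C$.

Let $(x,s)$ and $(x^+,s^+)$ be the last two iterates. From $(x^+)^Ts^+\le0.03$ we get, in turn, $x_1^+\le0.015/C$, $x_3^+\ge1/2$, and $s_3^+\le0.06$. The residual bound then gives $s_1^++s_2^+\le2C+1$. So $s_i^+/s_i\le1+1/(2C)$ for some $i\in\{1,2\}$. On the other hand, $x_is_i\le3\mu$ implies

$$
\frac{x_i^+}{x_i}+\frac{s_i^+}{s_i}\ge2-\tau+\tau\,\frac{\beta_1-\eta}{3}\ge1+\frac{\beta_1-\eta}{3}.
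$$

Thus $x_1=\mathcal O(x_1^+)=\mathcal O(1/C)$ and $x_3\ge1/2$. It follows that $D_{33}/D_{11}\ge\sqrt{\gamma_1/3}\;x_3/x_1=\Omega(C)$. Finally, $E=[\,I\ \ f\,]$ with $f_1=D_{33}/D_{11}$, and its singular values are $1$ and $\sqrt{1+\|f\|^2}$. ∎

So with a fixed basis, stopping at precision $10^{-2}$ does not prevent a condition number exponential in $L$. This agrees with the later paper [9], which quotes the bound of [1] with an additional factor polynomial in the size of the optimal solution.

## 7 Conclusion

The bound (1) follows from five short lemmas once the products $x_is_i$ are kept equal and the basis is allowed to change. Orthogonality gives convergence, and skew-symmetry bounds the inverse of the Newton matrix. The rule $|F_{ij}|\le2$ bounds its norm and also makes the rounding exact. Table 1 compares the two analyses.

| | IR-II-QIPM of [1] | Algorithm 1 |
|---|---|---|
| Runs of the IPM | $\mathcal O(L)$ | one |
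| Step | line search in a wide neighborhood | full step |
| Solver error | moved to the complementarity equations | left uncorrected |
| Refinement and rounding | cited | proved |
| Time, using $m\le n$ | $\tilde{\mathcal O}\big(n^4L\kappa_{\hat A}(\lVert\hat A\rVert+\lVert\hat b\rVert)\big)$, as stated | $\tilde{\mathcal O}_n(n^{3.5}L)$ |

*Table 1. The two analyses for finding an exact solution.*

Neither bound improves on the $\mathcal O(n^3L)$ operations of classical IPMs with partial updates when $m=\Theta(n)$. In that case the quantum calls of Algorithm 1 take time $\tilde{\mathcal O}_n(n^3L)$, and the classical exchanges dominate our estimate. A sharper count in Lemma 4.3 would therefore improve the total.
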